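# Consistency of bagged nearest neighbour classifiers for arbitrary Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Summary.** We show that the bagged nearest neighbour classifier asymptotically attains the Bayes risk for every pair of Gaussian populations in a separable Hilbert space, provided that its two resample sizes are chosen separately. The same is true of populations that have continuous densities with respect to two Gaussian measures. The means and the non-zero covariance operators are arbitrary, and the sizes can be selected by cross-validation. The customary choice, proportional to the prior probabilities, can fail completely. For Brownian motions with variances in the ratio 1:2 it asymptotically sends every new curve to the first population, as does the $k$-nearest-neighbour rule, although the Bayes risk is 0. In that example the risk tends to 0 if the ratio of the logarithms of the resample sizes has a limit strictly between 9/8 and 25/18. The Hilbert norm is essential: for the uniform norm there are Gaussian populations for which no choice of sizes gives consistency.

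*Keywords*: Bayes risk; Cross-validation; Feldman–Hájek theorem; Functional data; Log-concavity; Perfect classification; Resample size; Small ball probability

## 1. Introduction

Bagging (Breiman, 1996) applies a classifier to many resamples of the training data and takes a majority vote. Hall and Samworth (2005) showed that, for Euclidean data with continuous densities, it makes the nearest neighbour rule converge to the Bayes rule. They drew a resample from each of two training samples. The resample sizes diverged, were small relative to the sample sizes and stood in the ratio of the prior probabilities. Biau *et al.* (2008) removed the need for densities. Samworth (2012) found that, for smooth densities, the regret of the optimally tuned method differs from that of the $k$-nearest-neighbour rule only by a constant factor.

Hall and Samworth also wished to classify random functions. They proved that, in a Banach space, the bagged classifier assigns a point to the population that gives the greater prior-weighted probability to small balls around it, and they illustrated the method on Gaussian curves. This does not settle whether the classifier can reach the Bayes risk, because in infinite dimensions small balls need not reveal the likelihood ratio. Preiss (1981) showed that Lebesgue's density theorem can fail for a Gaussian measure, and Cérou and Guyader (2006) drew the consequences for nearest neighbour methods; see also Pestov (2025). Positive results for the unmodified rules assume a differentiation property, or verify it in special models such as the equivalent Gaussian processes of Baíllo *et al.* (2011).

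In this paper we settle the question for Gaussian populations in Hilbert space. The bagged classifier can always reach the Bayes risk, whether the two distributions are equivalent or mutually singular. Their covariance operators need not commute, and their eigenvalues may decay in any manner. Neither the metric nor the vote is altered, and no covariance is estimated. What must be given up is the link between the two resample sizes. Even for balanced samples and equal priors, one size may have to be a power of the other.

The reason is that nearest neighbour methods carry a bias towards the population with fewer effective degrees of freedom, and this bias can diverge. However, removing it is not just a matter of moving a threshold. We shall see that the ratio of small ball probabilities can rank the two populations in the wrong order, so that every threshold fails. The classifier succeeds because the radius at which it reads that ratio varies with the new datum in a compensating way. The compensation depends on the Hilbert norm, and it can be destroyed by passing to an equivalent norm.

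A preference for the less dispersed population was identified in high dimensional problems by Hall *et al.* (2005). Chan and Hall (2009) corrected it by adjusting the distances. Class-specific resampling is used to equalize imbalanced samples (e.g. Hang *et al.* (2022)), whereas we use it to create imbalance. Perfect classification of functional data has been studied by Delaigle and Hall (2012) and Berrendero *et al.* (2018). Universally consistent rules can be obtained by projecting the data (Biau *et al.*, 2005) or by relabelling a net of prototypes (Hanneke *et al.*, 2021). Our subject is instead what the original method can achieve. We use exponential tilting, a standard tool for small balls (e.g. Lifshits (1997)). Randomly centred balls were studied by Dereich and Lifshits (2005), and exponents for centres drawn from a different distribution arise in mismatched source coding (Dembo and Kontoyiannis, 2002). The main new step is the choice of two resolutions in Appendix A.4.

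## 2. Definitions, and basic properties

### 2.1. Bagged and Bayes classifiers

Populations $\Pi_0$ and $\Pi_1$ have distributions $P_0$ and $P_1$ on a separable Banach space, and known positive prior probabilities $p_0$ and $p_1$. We observe independent random samples of sizes $n_0$ and $n_1$. From sample $i$ we draw a resample of size $M_i\le n_i$, with or without replacement, and we write $M=(M_0,M_1)$.

Let $\hat S(z)$ be the probability, given the training data, that the resampled point nearest to $z$ comes from $\Pi_0$. The bagged nearest neighbour classifier assigns $z$ to $\Pi_0$ if $\hat S(z)>\frac12$, and otherwise to $\Pi_1$. Its risk, averaged over the training data, is denoted by $\mathrm{err}_{\rm bagg}$. In all our models spheres have probability 0, so ties between distinct data can be ignored.

Let $Z$ have distribution $P=p_0P_0+p_1P_1$, and let $q=p_0\,\mathrm dP_0/\mathrm dP$ be the posterior probability of $\Pi_0$. The Bayes risk is $\mathrm{err}_{\rm Bayes}=E[\min\{q(Z),1-q(Z)\}]$.

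### 2.2. A bound on the error rate

Let $S_M(z)$ be the probability that the ordinary nearest neighbour rule, based on $M_0$ independent data from $\Pi_0$ and $M_1$ from $\Pi_1$, assigns $z$ to $\Pi_0$. Put $r=\max(M_0/n_0,M_1/n_1)$. We show in Appendix A.1 that, for both types of resampling and all $z$,

$$E|\hat S(z)-S_M(z)|\le 2r^{1/2}.\tag{2.1}$$

The usual inequality for plug-in rules (Devroye *et al.* (1996), theorem 2.2) then gives

$$\mathrm{err}_{\rm bagg}-\mathrm{err}_{\rm Bayes}\le 2E|S_M(Z)-q(Z)|+4r^{1/2}.\tag{2.2}$$

Small sampling fractions therefore control the stochastic error in any space. The difficulty is to make $S_M$ approach $q$.

## 3. Bagged classifiers in Hilbert space

### 3.1. Main result

We assume that the sample space is a separable Hilbert space $\mathcal H$, and that

$$\begin{gathered}\text{for } i=0,1,\ P_i \text{ has a continuous density } f_i \text{ with respect to a Gaussian}\\ \text{measure } \gamma_i \text{ on } \mathcal H \text{ with mean } \mu_i \text{ and covariance operator } \Sigma_i\ne0.\end{gathered}\tag{3.1}$$

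No relationship between $\gamma_0$ and $\gamma_1$ is required. Taking $f_0=f_1=1$ covers Gaussian processes with square integrable paths, compared in the $L_2$-distance. Taking $\mathcal H=\mathbb R^d$ covers all pairs of continuous Lebesgue densities.

*Theorem 1.* Assume condition (3.1). Then there is a sequence of pairs $M(k)$, with both components diverging, such that

$$E|S_{M(k)}(Z)-q(Z)|\to0.\tag{3.2}$$

Consequently, if these resample sizes are used, with $k\to\infty$ so slowly relative to $n_0$ and $n_1$ that $r\to0$, then $\mathrm{err}_{\rm bagg}\to\mathrm{err}_{\rm Bayes}$ for both with- and without-replacement bagging.

The second assertion follows from the first by inequality (2.2). The first is proved in Appendices A.2–A.5. In Section 5 we show that suitable sizes can be found from the data.

If $\gamma_0$ and $\gamma_1$ are mutually singular then $q$ takes only the values 0 and 1, and the left-hand side of expression (3.2) is the risk of the unbagged rule. Thus the ordinary nearest neighbour rule separates any two such Gaussian measures with risk tending to 0, once the right numbers of data have been discarded from the two samples.

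The proof associates with each resample size $M_i$ a resolution $t_i$, at which $\Pi_i$ is seen as if through white noise of variance $1/t_i$. Put

$$F(t)=\log\det(I+t\Sigma_1)-\log\det(I+t\Sigma_0),$$

and let a dot denote $t\,\mathrm d/\mathrm dt$. The bias of the classifier is governed by $\dot F$, the difference between the effective degrees of freedom. In the singular case a common resolution works wherever $F-\dot F-\ddot F$ is small. Otherwise we place $t_0$ at a running maximum of either $\dot F$ or a perturbation of $F/t$, and solve for $t_1$. The second choice requires $|F|$ to dominate noise of size $t^{1/2}$. Whenever that choice is needed, a differential inequality forces $|F|$ to grow at least as fast as $t^{(\sqrt5-1)/2}$, which is enough.

### 3.2. How unequal the sizes must be

Let $\Sigma$ have eigenvalues $\lambda_j\sim cj^{-1/\beta}$, where $c>0$ and $0<\beta<1$, and consider

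$$P_0=N(0,\Sigma),\qquad P_1=N(0,\theta\Sigma),\qquad\theta>1.\tag{3.3}$$

These measures are mutually singular, so $\mathrm{err}_{\rm Bayes}=0$. Define

$$s_-=\left\{\frac{\theta^\beta(1+\beta)}{1+\beta\theta}\right\}^{1/(1-\beta)},\qquad s_+=\left\{\frac{\theta^\beta(1+\beta/\theta)}{1+\beta}\right\}^{1/(1-\beta)}.$$

Since $(1+\beta\theta)(1+\beta/\theta)>(1+\beta)^2$, we have $s_-<s_+$. Differentiating at $\theta=1$ shows that $s_->1$ for all $\theta$ sufficiently close to 1.

*Theorem 2.* Assume model (3.3).

(a) Suppose that $M_0,M_1\to\infty$ and $\log M_1/\log M_0\to s\in[0,\infty]$. Then, whatever the sampling fractions, $\mathrm{err}_{\rm bagg}$ converges to $p_1$ if $s<s_-$, to 0 if $s_-<s<s_+$ and to $p_0$ if $s>s_+$.

(b) If $s_->1$, $n_1/n_0$ is bounded and $k/n_0\to0$, then the risk of the $k$-nearest-neighbour classifier converges to $p_1$.

For Brownian motions in $L_2[0,1]$ we have $\beta=\frac12$, so

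$$s_-=\frac{9\theta}{(\theta+2)^2},\qquad s_+=\frac{(2\theta+1)^2}{9\theta}.$$

Here $s_->1$ exactly when $1<\theta<4$. In that range the prescription $M_0/M_1\to p_0/p_1$, for which $s=1$, leads to a classifier that in the limit ignores the new datum. For $\theta=2$ the successful interval is $9/8<s<25/18$. With $n$ curves from each population, the nearest neighbour rule then has limiting risk $p_1$ if it uses all the data. It has limiting risk 0 if it keeps only $n^{4/5}$ of the curves from $\Pi_0$.

## 4. Relative densities, and the role of the norm

Let $B(z,\delta)$ be the closed ball with centre $z$ and radius $\delta$. Hall and Samworth (2005), section 4, used $P_0\{B(z,\delta)\}/P_1\{B(z,\delta)\}$ as a substitute for the likelihood ratio. One might hope to prove theorem 1 by showing that this ratio is correct up to a factor that depends only on $\delta$.

That is false. Take $\beta=\frac23$ and $\theta=2$ in model (3.3). We show in Appendix A.6 that, for a constant $C_1>0$ and as $\delta\to0$,

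$$\delta^4\log\frac{P_0\{B(z,\delta)\}}{P_1\{B(z,\delta)\}}\to\begin{cases}131\,C_1&\text{for }P_0\text{-almost all }z,\\157\,C_1&\text{for }P_1\text{-almost all }z.\end{cases}\tag{4.1}$$

At a fixed small radius, data from $\Pi_1$ appear to favour $\Pi_0$ more strongly than do data from $\Pi_0$ itself. Theorem 1 holds nevertheless, because the nearest neighbour distance depends on $z$. If the norm is changed so that an uninformative component determines that distance, then the classifier inherits the reversal.

*Theorem 3.* Give $\ell_2\times\ell_2$ the norm $\|(x',x'')\|=\max(\|x'\|_2,\|x''\|_2)$. There are mutually singular centred Gaussian measures $P_0$ and $P_1$ on this space such that, as $n_0,n_1\to\infty$, every sequence of resample sizes satisfies $\liminf\mathrm{err}_{\rm bagg}>0$. If $M_0+M_1\to\infty$, then $\liminf\mathrm{err}_{\rm bagg}\ge\min(p_0,p_1)$.

Every separable Banach space is linearly isometric to a subspace of $C[0,1]$. The conclusion therefore also holds for a pair of Gaussian processes with continuous paths, compared in the uniform norm.

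## 5. Choice of resample sizes by cross-validation

Theorem 2 implies that no diverging sizes fixed in advance can serve for all Gaussian populations. It also implies that a search over a single sampling fraction, common to two samples of comparable size, can miss every successful diverging sequence. We therefore search over pairs, using the hold-out form of cross-validation.

Let $l=\lfloor\frac12\min(n_0,n_1)\rfloor$, and set aside $l$ data from each sample. For each $M\in\{1,\dots,l\}^2$ construct the bagged classifier from the remaining data, and write $\mathrm{err}_{\rm bagg}(M)$ for its risk. Let $\hat e_i(M)$ be the proportion of reserved data from $\Pi_i$ that it misclassifies. Select the first pair, in lexicographic order, that minimizes $p_0\hat e_0(M)+p_1\hat e_1(M)$. Let $\mathrm{err}_{\rm CV}$ be the risk of the selected classifier.

*Theorem 4.* We have

$$\mathrm{err}_{\rm CV}\le\min_M\mathrm{err}_{\rm bagg}(M)+\{2\log(2l^2)/l\}^{1/2}.$$

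Under condition (3.1), $\mathrm{err}_{\rm CV}\to\mathrm{err}_{\rm Bayes}$ as $n_0,n_1\to\infty$.

This single procedure is thus consistent for all the populations in condition (3.1), and it uses the curves only through comparisons of distances. We make no claim about rates of convergence.

## Appendix A: Technical details

### A.1. Resampled and independent data

Let $M_i'$ be the number of distinct data in resample $i$. Given $M'$, these data form uniformly chosen subsets. Hence $\hat S(z)$ is a mixture, over $M'$, of two-sample $U$-statistics with means $S_{M'}(z)$. Each is an average of means of $\lfloor1/r\rfloor$ independent 0–1 variables (Hoeffding (1963), section 5), and so has variance at most $r/2$.

Deleting $M_i-M_i'$ of $M_i$ independent data removes the nearest with probability $1-M_i'/M_i$. This has expectation at most $r/2$, since $E(M_i-M_i')\le M_i^2/(2n_i)$. Therefore $E|\hat S(z)-S_M(z)|\le(r/2)^{1/2}+r$, which gives inequality (2.1).

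For any ball $B$ centred at $z$,

$$S_M(z)\ge1-\exp\{-M_0P_0(B)\}-M_1P_1(B),\tag{A.1}$$

and there is a symmetric bound for $1-S_M(z)$. Also $E\hat S(z)=ES_{M'}(z)$. As $M_i\to\infty$ we have $M_i'\ge M_i/2$ with probability tending to 1, because $M_i'$ has mean at least $(1-e^{-1})M_i$ and variance at most $M_i$. The following property therefore holds for all sampling fractions.

*Property* (P). If there are balls $B$ centred at $z$ with $M_iP_i(B)\to\infty$ and $M_{1-i}P_{1-i}(B)\to0$, then the bagged classifier assigns $z$ to $\Pi_i$ with probability tending to 1.

### A.2. Gaussian measure of small balls

Let $\gamma=N(\mu,\Sigma)$, where $\Sigma\neq0$ has eigenvalues $\lambda_j$. For $t>0$ put $A=t\Sigma(I+t\Sigma)^{-1}$, with eigenvalues $a_j$, and $L=\log\det(I+t\Sigma)$. Recall that a dot denotes $t\,\mathrm d/\mathrm dt$. Then $\dot L=\operatorname{tr}A$ and $\ddot L=\operatorname{tr}(A-A^2)$. Since $\sum\lambda_j<\infty$, each of $L$, $\dot L$ and $\ddot L$ is $o(t)$ as $t\to\infty$. Define

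$$\begin{aligned}
G(z,w)&=\gamma\{x:\|x-z\|^2\le w\},&\qquad Q(z,t)&=\langle z-\mu,(I+t\Sigma)^{-1}(z-\mu)\rangle,\\
\omega(t)&=\log(1+\operatorname{tr}A^2),& h(t)&=L-\ddot L+\omega,\\
v(z,t)&=Q(z,t)+\ddot L/t,& \bar v(t)&=(\dot L+\ddot L)/t.
\end{aligned}$$

The function $h$ is continuous, with $h(0+)=0$ and $h(\infty)=\infty$. If $Z\sim\gamma$ then $Ev(Z,t)=\bar v(t)\to0$. A Gaussian integral gives

$$\Lambda(z,t):=-2\log\int e^{-t\|x-z\|^2/2}\,\gamma(\mathrm dx)=L+tQ(z,t).$$

The next lemma shows that the squared distance from $Z\sim\gamma$ to the nearest of $e^{h/2}$ data from $\gamma$ is $v(Z,t)+O_p(1/t)$. It also shows that the corresponding lower bound on the distance holds for every centre.

*Lemma 1.*

(a) There is a constant $C$ such that, for all large $t$ and all $z$ and $w$,
$$e^{h/2}G(z,w)\le C\exp[t\{w-v(z,t)\}/2].$$

(b) If $Z\sim\gamma$, and $t\to\infty$ and $\kappa\to\infty$, then $e^{h/2}G\{Z,v(Z,t)+\kappa/t\}\to\infty$ in probability.

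*Proof.* Let $\gamma^{z,t}$ be the probability measure proportional to $e^{-t\|x-z\|^2/2}\gamma(\mathrm dx)$. Let $X\sim\gamma^{z,t}$, and let $\mathcal E$ be an independent standard exponential variable. By convolution, $\frac12t\|X-z\|^2+\mathcal E$ has density

$$g(y)=e^{-y+\Lambda/2}G(z,2y/t).\tag{A.2}$$

Put $y^*=tv(z,t)/2=(\Lambda+\omega-h)/2$. Then, for all real $x$,

$$e^{h/2}G\{z,v(z,t)+2x/t\}=e^{x+\omega/2}g(y^*+x).\tag{A.3}$$

Suppose first that $\Sigma$ has finite rank $d$. Then $\omega$ is bounded, and $g\le1$ because of the exponential summand. This gives (a). For $z$ in the support of $\gamma$ and fixed $\kappa$, we have $e^{h/2}G(z,\kappa/t)\to c(z)\kappa^{d/2}$ with $c(z)>0$. Since $v\ge0$, this gives (b).

Now suppose that the rank is infinite, so that $\omega\to\infty$. Let $z_j$ be the coordinates of $z-\mu$ in an eigenbasis. The coordinates of $X-z$ are independent and $N\{-(1-a_j)z_j,\,a_j/t\}$. Put $c_j=t(1-a_j)^2z_j^2$. The $k$th cumulant of $g$ is

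$$(k-1)!\Big\{1+\tfrac12\sum_j(a_j^k+ka_j^{k-1}c_j)\Big\}.$$

In particular the mean and variance of $g$ are

$$m=1+\tfrac12\sum_j(a_j+c_j),\qquad\sigma^2=1+\sum_j(\tfrac12a_j^2+a_jc_j)\ge\tfrac12e^{\omega},$$

and for $k\ge3$ the $k$th cumulant is at most $k!\,\sigma^2$. Hence the standardized version of $g$ converges weakly to the standard normal density $\phi$ along any sequence $(z,t)$ with $t\to\infty$.

Gaussian measures are log-concave, so $\log\gamma\{B(z,\delta)\}$ is concave and non-decreasing in $\delta$. It is therefore concave in $\delta^2$, and $g$ is log-concave. Log-concave densities that converge weakly to a continuous density converge to it uniformly and in $L_1$ (Cule and Samworth (2010), proposition 2). Thus, as $t\to\infty$,

$$\sup_{z,x}|\sigma g(m+\sigma x)-\phi(x)|\to0.\tag{A.4}$$

In particular $e^{\omega/2}g\le\sqrt2$ for large $t$, and (a) follows from equation (A.3).

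For $Z\sim\gamma$ we have $c_j=a_j(1-a_j)\xi_j^2$, where the $\xi_j$ are independent standard normal variables. Hence

$$E\sigma^2\le\tfrac32e^\omega,\qquad y^*-m=\tfrac12\sum_ja_j^2(\xi_j^2-1)-1=O_p(e^{\omega/2}).$$

Put $\Theta=e^{\omega/2}g(y^*)$. By expression (A.4),

$$\log\Theta=O_p(1),\qquad \log\{\sigma g(y^*)\}=O_p(1),\qquad g(y^*+x)/g(y^*)\to1,\tag{A.5}$$

the last in probability and uniformly for bounded $x$. With equation (A.3) and the monotonicity of $G$, this gives (b). ∎

### A.3. Comparison with a smoothed likelihood ratio

Attach the subscript $i$ to the quantities above when $\gamma=\gamma_i$. Put

$$F=L_1-L_0,\qquad J=F-\dot F-\ddot F,\qquad \ell_t(z)=\Lambda_1(z,t)-\Lambda_0(z,t)-\dot F(t).$$

The definitions give three identities, in each of which all terms are evaluated at the same $t$:

$$t(v_1-v_0)=\ell_t-J,\qquad t(\bar v_1-\bar v_0)=F-J,\qquad h_1-h_0=\dot F+J+\omega_1-\omega_0.\tag{A.6}$$

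*Lemma 2.* Suppose that $\gamma_0$ and $\gamma_1$ are mutually singular. There is a finite function $b(t)$, tending to $\infty$ with $t$, such that $\omega_1-\omega_0=o(b)$ and

$$\gamma_0\{\ell_t\ge2b(t)\}\to1,\qquad\gamma_1\{\ell_t\le-2b(t)\}\to1.$$

*Proof.* First consider any two Gaussian measures on $\mathbb R^d$. Let $\pi_i$ be the density of $N(\mu_i,\Sigma_i+I/t)$, and define $b$ by $e^{-b}=\int(\pi_0\pi_1)^{1/2}$. We have $\Lambda_1-\Lambda_0=2\log(\pi_0/\pi_1)$. If $W\sim N(0,I/t)$ then $E\Lambda_i(z+W,t)=\Lambda_i(z,t)+d-\dot L_i$, and so

$$\ell_t(z)=2E\log\{\pi_0(z+W)/\pi_1(z+W)\}.$$

Jensen's inequality now gives

$$\int e^{-\ell_t/4}\,\mathrm d\gamma_0\le e^{-b},\qquad\int e^{\ell_t/4}\,\mathrm d\gamma_1\le e^{-b}.\tag{A.7}$$

The precision matrix of $\pi_i$ is $t(I-A_i)$. Put $H=I-\frac12(A_0+A_1)\le I$ and $D=\frac12H^{-1/2}(A_1-A_0)H^{-1/2}$. Evaluating the integral that defines $b$, and dropping the non-negative term that involves the means, we obtain

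$$b\ge-\tfrac14\log\det(I-D^2)\ge\tfrac14\|D\|_{\rm HS}^2\ge\tfrac1{16}\|A_1-A_0\|_{\rm HS}^2,$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Since $e^{\omega_i/2}=(1+\|A_i\|_{\rm HS}^2)^{1/2}\ge1$, it follows that

$$|\omega_1-\omega_0|\le2\log(1+4b^{1/2}).\tag{A.8}$$

In general, project both measures onto the first $d$ vectors of an orthonormal basis, obtaining $b_d(t)$. This is non-decreasing in $d$; let $b(t)$ be its limit. The projected versions of $\Lambda_i$ converge pointwise, and those of $\Sigma_i$ and $A_i$ converge in trace norm. Hence inequality (A.8) persists, and so do inequalities (A.7), by Fatou's lemma. The latter imply that $b(t)$ is finite.

By singularity, for each $\varepsilon>0$ there is a continuous function $\chi$ of finitely many coordinates, with values in $[0,1]$, such that $\int\chi\,\mathrm d\gamma_0<\varepsilon$ and $\int(1-\chi)\,\mathrm d\gamma_1<\varepsilon$. For large $t$ these inequalities survive the addition of $W$. The Cauchy–Schwarz inequality then gives $e^{-b(t)}\le2\varepsilon^{1/2}$. Thus $b(t)\to\infty$. The lemma follows from inequalities (A.7) and (A.8) and Markov's inequality. ∎

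### A.4. Proof of theorem 1 for singular measures

By the Feldman–Hájek theorem, $\gamma_0$ and $\gamma_1$ are either mutually singular or equivalent. Here we treat the first possibility.

We shall construct sequences $t_0,t_1\to\infty$ and take $M_i=\lceil\exp\{h_i(t_i)/2\}\rceil$. Let $\kappa\to\infty$ sufficiently slowly, and for $Z\sim\gamma_i$ put $V=v_i(Z,t_i)+\kappa/t_i$. Then $V\to0$ in probability, and $M_iG_i(Z,V)\to\infty$ in probability by lemma 1(b). It is enough to arrange that, for both values of $i$,

$$M_{1-i}G_{1-i}(Z,V)\to0\quad\text{in probability when }Z\sim\gamma_i.\tag{A.9}$$

Indeed, these limits then hold also for $Z\sim P_i$, by absolute continuity. In that case $f_i(Z)>0$ almost surely. Since $f_0$ and $f_1$ are continuous, the limits are unchanged when the ball is measured by $P_0$ and $P_1$. Inequality (A.1) and its counterpart give $S_M\to1$ in $P_0$-probability and $S_M\to0$ in $P_1$-probability, which is result (3.2).

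*A sufficient condition.* Put $\Delta=h_1(t_1)-h_0(t_0)$. We claim that result (A.9) holds if

$$\dot F(t_1)-b(t_1)\le\Delta\le\dot F(t_0)+b(t_0).\tag{A.10}$$

For $Z\sim\gamma_0$, apply lemma 1(a) to $\gamma_1$ at resolution $t_0$, and use identities (A.6):

$$\begin{aligned}2\log\{M_1G_1(Z,V)\}&\le h_1(t_1)-h_1(t_0)+J(t_0)-\ell_{t_0}(Z)+\kappa+O(1)\\&=\Delta-\dot F(t_0)+\omega_0(t_0)-\omega_1(t_0)-\ell_{t_0}(Z)+\kappa+O(1).\end{aligned}$$

By lemma 2 this is at most $-\{1+o(1)\}b(t_0)$ with probability tending to 1. The argument for $Z\sim\gamma_1$ is symmetric, at resolution $t_1$. This proves the claim.

*Case 1: $|J(t)|\le b(t)/2$ for arbitrarily large $t$.* Take $t_0=t_1=t$ along such a sequence. Then $\Delta-\dot F=J+o(b)$, so condition (A.10) holds.

Outside case 1 the continuous function $J$ eventually has constant sign. Interchanging the populations changes that sign. We may therefore assume that, for some $T$,

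$$J(t)>b(t)/2>0\quad\text{for all }t\ge T.\tag{A.11}$$

*Case 2: $\limsup_{t\to\infty}\dot F(t)>-\infty$.* There are a constant $C$ and a sequence $t_0\to\infty$ such that

$$\dot F(t_0)\ge\sup_{T\le t\le t_0}\dot F(t)-C.$$

To see this, use running maxima if $\dot F$ is unbounded above, and otherwise any sequence along which $\dot F$ is bounded below.

The quantity $h_0(t_0)+\dot F(t_0)$ tends to $\infty$. By expressions (A.6) and (A.11) it is eventually less than $h_1(t_0)$. We can therefore choose $t_1<t_0$ with $h_1(t_1)=h_0(t_0)+\dot F(t_0)$, and necessarily $t_1\to\infty$. Then $\Delta=\dot F(t_0)\ge\dot F(t_1)-C$, so condition (A.10) holds.

*Case 3: $\dot F(t)\to-\infty$.* Put $\Phi=-F$, and increase $T$ so that $\Phi$ and $\dot\Phi$ are positive on $[T,\infty)$. Let $\alpha=(\sqrt5-1)/2$, so that $\alpha(\alpha+1)=1$. The function $U=\dot\Phi+(\alpha+1)\Phi$ is positive and satisfies

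$$\dot U-\alpha U=\ddot\Phi+\dot\Phi-\Phi=J>0.$$

Hence $t^{-\alpha}U$ is increasing. Integrating the identity $t\,\mathrm d(t^{\alpha+1}\Phi)/\mathrm dt=t^{\alpha+1}U$ shows that $\liminf t^{-\alpha}\Phi(t)>0$.

Since $\alpha>\frac12$ and $F=o(t)$, the function $F(t)/t+2t^{-1/2}$ is eventually negative and tends to 0. Increase $T$ so that it is negative on $[T,\infty)$. There is then a sequence $t_0\to\infty$ at which it attains its maximum over $[T,t_0]$.

Choose $t_1<t_0$ to solve

$$\bar v_1(t_1)+t_1^{-1/2}=\bar v_0(t_0)+F(t_0)/t_0+t_0^{-1/2}.\tag{A.12}$$

A solution exists because the left-hand side is continuous, diverges as $t_1\downarrow0$ and falls short of the right-hand side by $J(t_0)/t_0>0$ at $t_1=t_0$. The right-hand side tends to 0, so $t_1\to\infty$. Writing $\eta=t_1^{-1/2}-t_0^{-1/2}$, we have by the choice of $t_0$ that

$$F(t_0)/t_0-F(t_1)/t_1\ge2\eta.\tag{A.13}$$

Next we bound the noise that is caused by using two resolutions. For $Z\sim\gamma_i$, the random part of $v_i(Z,t_1)-v_i(Z,t_0)$ is $\sum_j\xi_j^2\int_{t_1}^{t_0}a_j(t)^2t^{-2}\,\mathrm dt$, where the $a_j$ are the eigenvalues of $A_i$. By Minkowski's inequality its standard deviation is at most

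$$\sqrt2\int_{t_1}^{t_0}(\operatorname{tr}A_i^4)^{1/2}\,t^{-2}\,\mathrm dt=o(\eta),$$

since $\operatorname{tr}A_i^4\le\dot L_i=o(t)$. Thus

$$v_i(Z,t_1)-v_i(Z,t_0)=\bar v_i(t_1)-\bar v_i(t_0)+o_p(\eta).$$

Combine this with equation (A.12) and the first two identities (A.6), taken at $t_1$ when $i=0$ and at $t_0$ when $i=1$. The result is

$$\begin{aligned}
v_1(Z,t_1)-v_0(Z,t_0)&=\frac{\ell_{t_1}(Z)}{t_1}+\frac{F(t_0)}{t_0}-\frac{F(t_1)}{t_1}-\eta+o_p(\eta)&&\text{if }Z\sim\gamma_0,\\
v_0(Z,t_0)-v_1(Z,t_1)&=-\frac{\ell_{t_0}(Z)}{t_0}+\eta+o_p(\eta)&&\text{if }Z\sim\gamma_1.
\end{aligned}$$

By lemma 2 and inequality (A.13), with probability tending to 1 the first difference is at least $2b(t_1)/t_1$, and the second is at least $2b(t_0)/t_0+\eta/2$. Both bounds are of larger order than $1/t_1$, because $1/t_1=1/t_0+o(\eta)$.

If $\kappa$ diverges sufficiently slowly it follows that, for $Z\sim\gamma_i$ and with probability tending to 1,

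$$V\le v_{1-i}(Z,t_{1-i})-\kappa/t_1.$$

Apply lemma 1(a) to $\gamma_{1-i}$ at its own resolution $t_{1-i}\ge t_1$. On the event above it bounds the left-hand side of expression (A.9) by a constant multiple of $e^{-\kappa/2}$. This completes the singular case.

### A.5. Proof of theorem 1 for equivalent measures

Equivalent Gaussian measures have the same support. Let $D_i$ be the squared distance from $Z$ to the nearest of $M_i$ independent data from $P_i$, so that $S_M(Z)=\Pr(D_0<D_1\mid Z)$.

Suppose that the support has finite dimension $d$. Then $P_i$ has a continuous Lebesgue density $\tilde f_i$ there. Take $M_i=\lceil kp_i\rceil$. Given $Z$, the variables $kD_i^{d/2}$ are independent and asymptotically exponential, with rates proportional to $p_i\tilde f_i(Z)$. (A rate of 0 means divergence to $\infty$.) Hence $S_M(Z)\to q(Z)$.

Now suppose that the dimension is infinite. Let $\xi(x)$ be the sequence of standardized principal components of $x$ under $\gamma_0$. For a symmetric Hilbert–Schmidt matrix $K$, write $K[\xi]=\sum_{j,k}K_{jk}(\xi_j\xi_k-\delta_{jk})$, where $\delta_{jk}$ is the Kronecker delta. The log-likelihood ratio of equivalent Gaussian measures has the form

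$$\psi:=\log(\mathrm d\gamma_1/\mathrm d\gamma_0)=c_0+\langle u,\xi\rangle+K[\xi],$$

with $u\in\ell_2$, $K$ as above and convergence in $L_2(\gamma_0)$; see Bogachev (1998), section 6.4.

Let $Z\sim\gamma_0$ and $\zeta=\xi(Z)$. Regard $A=A_0(t)$ as a diagonal matrix in these coordinates, and put $N=(I-A)^{1/2}$. Under $\gamma_0^{Z,t}$, which is equivalent to $\gamma_0$, we have $\xi=A\zeta+NW$, where $W$ has independent standard normal components. Substitution gives

$$\psi=c_0+\langle Au,\zeta\rangle+(AKA)[\zeta]-\tau(t)+R,$$

where

$$\tau(t)=\operatorname{tr}\{K(A-A^2)\},\qquad R=\langle N(u+2KA\zeta),W\rangle+(NKN)[W].$$

As $t\to\infty$, $A\to I$ strongly. Hence $Au\to u$ and $\|AKA-K\|_{\rm HS}\to0$, so the first three terms converge in $L_2(\gamma_0)$ to $\psi(Z)$. Likewise $\|NKN\|_{\rm HS}\to0$ and

$$E\|N(u+2KA\zeta)\|^2\le2\|Nu\|^2+8\|NK\|_{\rm HS}^2\to0.$$

Diagonalizing $NKN$ and evaluating the Gaussian integrals shows that $E(e^R\mid Z)$ and $E(e^{2R}\mid Z)$ converge to 1 in probability. This has two consequences. First,

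$$e^{(\Lambda_0-\Lambda_1)/2}=\int e^\psi\,\mathrm d\gamma_0^{Z,t}=\exp\{\psi(Z)-\tau(t)+o_p(1)\}.\tag{A.14}$$

Secondly, $\mathrm d\gamma_1^{Z,t}/\mathrm d\gamma_0^{Z,t}=e^R/E(e^R\mid Z)$, so the total variation distance between the tilted measures tends to 0 in probability. Hence so does $\int|g_1-g_0|$.

Both $g_0$ and $g_1$ satisfy expression (A.4). It follows that $\sigma_1/\sigma_0\to1$ and $(m_1-m_0)/\sigma_0\to0$, and then that $\sigma_0\sup|g_1-g_0|\to0$, all in probability. Let $\Theta$ be defined for $\gamma_0$ as in expression (A.5), and put

$$w(x)=v_0(Z,t)+2(x-\log\Theta)/t.$$

Expressions (A.2), (A.3), (A.5) and (A.14) give, for each $x$ and in probability,

$$e^{h_0/2}G_0\{Z,w(x)\}\to e^x,\qquad e^{h_0/2+\tau}G_1\{Z,w(x)\}\to e^{x+\psi(Z)}.$$

Since $w(x)\to0$ in probability and $\gamma_1$ has no atoms, the second limit forces $h_0/2+\tau\to\infty$. By absolute continuity the limits hold also for $Z\sim P$.

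Take $M_0=\lceil p_0e^{h_0/2}\rceil$ and $M_1=\lceil p_1e^{h_0/2+\tau}\rceil$. By the continuity of $f_0$ and $f_1$,

$$\Pr\{D_i>w(x)\mid Z\}\to\exp(-\nu_ie^x)\quad\text{in probability},$$

where $\nu_0=p_0f_0(Z)$ and $\nu_1=p_1f_1(Z)e^{\psi(Z)}$. Thus, given $Z$ and after a common increasing transformation, $D_0$ and $D_1$ are independent and asymptotically exponential with rates $\nu_0$ and $\nu_1$. Since $\nu_0+\nu_1>0$ almost surely, $S_M(Z)\to\nu_0/(\nu_0+\nu_1)=q(Z)$ in probability. This completes the proof of theorem 1. ∎

### A.6. Proofs of theorems 2 and 3

Assume model (3.3), and put $\theta_0=1$ and $\theta_1=\theta$. Comparison with integrals gives $L_i\sim C(\theta_it)^\beta$ and $\dot L_i\sim\beta C(\theta_it)^\beta$, where $C=c^\beta\pi/\sin(\pi\beta)$.

For $Z\sim P_j$, the variable $tQ_i(Z,t)$ increases with $t$, has mean $(\theta_j/\theta_i)\dot L_i$ and has variance $O(t^\beta)$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $t=k^{2/\beta}$, and use monotonicity between these points. This shows that, almost surely,

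$$\Lambda_i(Z,t)\sim C\theta_i^\beta(1+\beta\theta_j/\theta_i)\,t^\beta.$$

De Bruijn's Tauberian theorem (Bingham *et al.* (1987), theorem 4.12.9) states that, if $\Lambda(z,t)\sim at^\beta$ as $t\to\infty$, then $-2\log G(z,w)\sim\sup_{t>0}(at^\beta-tw)$ as $w\downarrow0$. Hence, for $P_j$-almost all $z$,

$$-\log G_i(z,w)\sim C'\{\theta_i^\beta(1+\beta\theta_j/\theta_i)\}^{1/(1-\beta)}\,w^{-\beta/(1-\beta)},\tag{A.15}$$

where $C'>0$ depends only on $c$ and $\beta$.

*Proof of theorem 2.* By expression (A.15), $\log G_1(z,w)/\log G_0(z,w)$ tends to a limit $s(z)$. This equals $s_+$ for $P_0$-almost all $z$, and $s_-$ for $P_1$-almost all $z$.

If $s<s(z)$, choose $w$ so that $G_0(z,w)=M_0^{-1+\varepsilon}$, with $\varepsilon>0$ small. Then $M_0G_0\to\infty$ and $M_1G_1\to0$, so property (P) assigns $z$ to $\Pi_0$. If $s>s(z)$, the choice $G_0(z,w)=M_0^{-1-\varepsilon}$ shows that $z$ is assigned to $\Pi_1$. This proves (a).

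If $s_->1$ then $G_1(z,w)/G_0(z,w)\to0$ for $P$-almost all $z$. Fix $a>1$, and choose $w$ so that $n_0G_0(z,w)=ak$. By Chebyshev's inequality the corresponding ball contains at least $k$ data from $\Pi_0$ with probability at least $1-a/(a-1)^2$. The expected number of data from $\Pi_1$ in the ball is $o(k)$, so with probability tending to 1 there are fewer than $k/2$. Letting $a\to\infty$ proves (b). ∎

For $\beta=\frac23$ and $\theta=2$, the coefficient in expression (A.15) is proportional to $(3\theta_i+2\theta_j)^3/\theta_i$. For $i=0,1$ this takes the values 125 and 256 when $j=0$, and 343 and 500 when $j=1$. Subtraction gives result (4.1).

*Proof of theorem 3.* Let the two components be independent and centred. The first has independent normal coordinates with variances $j^{-3/2}$ under $P_0$ and $2j^{-3/2}$ under $P_1$. The second has independent normal coordinates with variances $j^{-4/3}$ under both. The measures are mutually singular and have full support. By passing to subsequences we may assume that each $M_i$ is constant or diverges.

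The probability $G_i(z,w)$ of a ball of squared radius $w$ is now a product over the two components. By expressions (4.1) and (A.15), for $P$-almost all $z$,

$$-\log G_0(z,w)\sim C_2w^{-3},\qquad\log\{G_0(z,w)/G_1(z,w)\}\sim c(z)\,C_1w^{-2}.$$

Here $C_2>0$ is a constant, and $c(z)$ equals 131 under $P_0$ and 157 under $P_1$.

Suppose that $M_0\to\infty$, and put $\bar w=(C_2/\log M_0)^{1/3}$. Define $w_\pm$ by $M_0G_0(z,w_\pm)=(\log M_0)^{\pm1}$. Then $w_\pm\sim\bar w$, and $\log\log M_0=o(\bar w^{-2})$, so

$$\log\{M_1G_1(z,w_\pm)\}=\log(M_1/M_0)-\{c(z)+o(1)\}C_1\bar w^{-2}.$$

Consider a subsequence on which $\log(M_1/M_0)\ge144C_1\bar w^{-2}$. Property (P), applied with $w_-$, sends $P_0$-almost every $z$ to $\Pi_1$. On a subsequence where the reverse inequality holds, property (P) applied with $w_+$ sends $P_1$-almost every $z$ to $\Pi_0$. If instead $M_0$ is constant and $M_1\to\infty$, every $z$ is sent to $\Pi_1$. In all these cases $\liminf\mathrm{err}_{\rm bagg}\ge\min(p_0,p_1)$.

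Finally, suppose that $M$ is constant and $\mathrm{err}_{\rm bagg}\to0$. By inequality (2.1), $S_M\ge\frac12$ almost everywhere for $P_0$, and $S_M\le\frac12$ almost everywhere for $P_1$. The function $S_M$ is continuous, because ties have probability 0. Both measures have full support, so $S_M\equiv\frac12$.

Let $z=(0,z'')$ with $\|z''\|_2\to\infty$. With probability tending to 1 all distances from $z$ are determined by the second component, and so $S_M(z)\to M_0/(M_0+M_1)$. Hence $M_0=M_1$. But $G_0(0,w)>G_1(0,w)$ for every $w>0$, and therefore $S_M(0)>\frac12$. This contradiction completes the proof. ∎

### A.7. Proof of theorem 4

We use the standard argument for data splitting (Devroye *et al.* (1996), chapter 22). Condition on the data that were not set aside. For each $M$, the criterion $p_0\hat e_0(M)+p_1\hat e_1(M)$ is unbiased for the conditional risk. By Hoeffding's lemma its error is sub-Gaussian, with variance factor at most $1/(4l)$. The expected maximum of the $l^2$ absolute errors is therefore at most $\{\log(2l^2)/(2l)\}^{1/2}$. The conditional risk of the selected classifier exceeds the least conditional risk by at most twice that maximum. Taking expectations gives the stated inequality.

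Each pair $M(k)$ of theorem 1 is eventually a candidate, and its sampling fractions tend to 0. By inequality (2.2),

$$\limsup(\mathrm{err}_{\rm CV}-\mathrm{err}_{\rm Bayes})\le2E|S_{M(k)}(Z)-q(Z)|$$

for every $k$. The right-hand side tends to 0 by theorem 1. ∎
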